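# Necessary and Sufficient Conditions for the Strong Consistency of a Recursive Nearest Neighbor Regression Function Estimate

Claude

*Autonomous unpublished manuscript*

Cut a sample from the distribution of $(X,Y)\in\mathbb R^d\times\mathbb R$ into blocks of lengths $l_1,l_2,\dots$, and let $Y_i^*(x)$ be the response of the point of block $i$ nearest to $x$. Devroye and Wise proved that a weighted average $m_n(x)=\sum_{i\le n}w_{ni}Y_i^*(x)$ estimates the regression function with an $L_p$ error that vanishes in the mean whenever $E|Y|^p<\infty$. We determine exactly when the error vanishes almost surely under the same moment condition. For every $p\ge1$, every triangular array of weights and all block lengths, this happens for all distributions if and only if it happens for constant $X$ and for noiseless monotone regression on an interval. For all recursive weights, and for all polynomially small weights when $p>1$, the criterion reduces to two explicit counting conditions. It can fail for equal weights and $n\le l_n\le n^3$. If distance ties are resolved by averaging, exactly one of the two conditions disappears.

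*Key words and phrases:* strong universal consistency, recursive estimation, regression function, nearest neighbors, weighted averages.

## 1. Introduction and Summary

A recursive estimate is run along a single, growing sequence of data. One therefore wants to know whether it converges along that sequence, and which choices of its parameters make it do so. We answer these questions for the estimate of Devroye and Wise (1980).

Let $(X_{ij},Y_{ij})$, $1\le j\le l_i$, $i\ge1$, be independent copies of $(X,Y)$. Let $\mu$ be the law of $X$ and $m(x)=E\{Y\mid X=x\}$. Fix any norm on $\mathbb R^d$. Write $(X_i^*(x),Y_i^*(x))$ for the observation of block $i$ nearest to $x$, a tie going to the lowest index. Given weights $w_{ni}\ge0$ with $\sum_{i=1}^nw_{ni}=1$, put

$$m_n(x)=\sum_{i=1}^nw_{ni}Y_i^*(x),\qquad I_{np}=\int|m_n-m|^p\,d\mu .\tag{1}$$

The weights are *recursive* if $w_{ni}=v_i/V_n$, where $v_i>0$ and $V_n=v_1+\dots+v_n$. The estimate is *strongly universally consistent in $L_p$* if $I_{np}\to0$ with probability one (wp1) for every distribution with $E|Y|^p<\infty$.

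The main theorem of Devroye and Wise, which builds on Stone (1977), gives $EI_{np}\to0$ for all such distributions when $l_n\to\infty$ and $\max_iw_{ni}\to0$. They obtain convergence wp1 for bounded $Y$, under further conditions on the blocks and weights. The closest later result known to us is strong universal consistency in $L_2$ for equal weights and $l_n\to\infty$; see Györfi (1981) and Györfi, Kohler, Krzyżak and Walk (2002, Chapter 25). Ryu and Kim (2022) give rates for blocks of equal length under smoothness assumptions. For the ordinary $k$-nearest neighbor estimate, see Devroye, Györfi, Krzyżak and Lugosi (1994) on strong consistency, and Györfi, Pestov, Walk and Weiss (2026) on mean convergence in metric spaces.

Let $b_i=\sup_{n\ge i}w_{ni}$, so that $b_i=v_i/V_i$ for recursive weights. Our conditions are

$$\sum_{i=1}^nw_{ni}/l_i\to0,\tag{2}$$

$$\max_{i\le n}w_{ni}\to0,\tag{3}$$

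$$\#\{i:\ b_i^{-p}\le t\}=O(t),\qquad t\to\infty,\tag{4}$$

$$\sum_{i:\ l_ib_i^{-p}\le t}l_i=O(t),\qquad t\to\infty.\tag{5}$$

The first two follow from the hypotheses of Devroye and Wise. For recursive weights and $p=1$, (4) is the condition of Jamison, Orey and Pruitt (1965) for the weighted strong law of large numbers. For higher moments, see Chen, Zhu and Fang (1996) and Cohen and Lin (2009). Condition (5) ties the weights to the block lengths, and appears to be new in this problem.

Theorem 1 characterizes strong universal consistency in $L_p$ for arbitrary weights and blocks by two statements about i.i.d. real variables. Theorem 2 shows that for all recursive weights, and for a large class of other arrays, *strong universal consistency in $L_p$ is equivalent to* (2)–(5). Theorem 3 shows that when ties are averaged, it is equivalent for the same weights to (2), (3) and (5).

Throughout, $\|\cdot\|_p$ is the norm of $L_p(\mu)$, $|\cdot|_p$ is that of $L_p(0,1)$, and $I$ denotes an indicator.

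## 2. Strong Convergence in $L_p$

**THEOREM 1.** *Let $p\ge1$. For any weights and block lengths, the following are equivalent.*

(A) *The estimate* (1) *is strongly universally consistent in $L_p$.*

(B) *$I_{np}\to0$ wp1 whenever $E|Y|^p<\infty$ and either* (a) *$X$ is constant, or* (b) *$X$ is uniform on a unit segment, identified with $(0,1)$, and $Y=g(X)$ with $g$ nonnegative and nonincreasing.*

(C) *Condition* (2) *holds, and all i.i.d. variables $\xi_{ij}\ge0$ with $E\xi_{11}^p<\infty$ satisfy*

$$\sum_{i=1}^nw_{ni}\xi_{i1}\to E\xi_{11}\quad\text{wp1},\tag{6}$$

$$\sup_n\Big|\sum_{i=1}^nw_{ni}\Big(\max_{j\le l_i}\xi_{ij}\Big)I_{(0,1/l_i]}\Big|_p<\infty\quad\text{wp1}.\tag{7}$$

*Remarks.* (i) In particular, (A) depends neither on the dimension nor on the norm.

(ii) Let $\tau_i$ be independent symmetric signs. The proof shows that $I_{np}\to0$ wp1 for all *bounded* $Y$ if and only if (2) holds and

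$$\sum_{i=1}^nw_{ni}\tau_i\to0\quad\text{wp1}.\tag{8}$$

This is the Borel property of summability theory (Hill, 1951). Thus the condition $\sum_ne^{-\alpha l_n}<\infty$, all $\alpha>0$, in Theorems 3 and 4 of Devroye and Wise, on bounded regression and on discrimination, can be replaced by (2).

*Proof of Theorem 1.* The main step is Lemma 4. It splits $Y_i^*$ into one part controlled by (6) and another controlled by (7).

We use the cones of Stone (1977). Partition $\mathbb R^d\setminus\{0\}$ into finitely many Borel cones, $\gamma$ in number, so that unit vectors in the same cone are at distance less than 1. If $y,z$ lie in one cone and $\|y\|\le\|z\|$, then

$$\|z-y\|\le\|z\|-\|y\|+\|y\|\,\Big\|\frac z{\|z\|}-\frac y{\|y\|}\Big\|<\|z\|.\tag{9}$$

When a single block of length $l$ is considered, we drop the index $i$. Let $A_j$ be the set of $x\ne X_j$ for which observation $j$ is selected, and let $\rho_j=\mu(A_j)$. The following bound is of a familiar kind; compare Devroye, Györfi, Lugosi and Walk (2017).

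**LEMMA 1.** *For $\nu\ge1$ there is a constant $c_\nu$, depending only on $\nu$ and $\gamma$, such that for all $j,k\le l$, equal or not,*

$$E\{(1+l\rho_j)^\nu\mid X_j,Y_j,X_k,Y_k\}\le c_\nu .$$

*Proof of Lemma 1.* Condition as indicated and fix a cone $\Gamma$. Put $T(x)=\|x-X_j\|$ on $X_j+\Gamma$ and $T=\infty$ elsewhere, and let $G(s)=\mu\{T<s\}$. By (9), $\mu(A_j\cap(X_j+\Gamma))\le G(T(X_h))$ for each $h\ne j,k$. These upper bounds are independent, and each exceeds $u\in(0,1)$ with probability at most $1-u$. Hence, for $0<t<l$, the conditional probability that $l\rho_j>\gamma t$ is at most $\gamma(1-t/l)^{(l-2)_+}\le\gamma e^{2-t}$. For $t\ge l$ it is zero. Q.E.D.

The sets $A_j$ partition the complement of $\{X_1,\dots,X_l\}$. To handle the sample points themselves, continue the block to an infinite i.i.d. sequence. For each atom $a$ of $\mu$, let $j(a)$ be the first index with $X_j=a$. For Borel $h\ge0$ put $\eta(h)=\sum_a\mu\{a\}h(a,Y_{j(a)})$. The law of $\eta(h)$ does not depend on $l$, and

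$$\int_{\{X_1,\dots,X_l\}}h(X^*,Y^*)\,d\mu\le\eta(h),\qquad E\eta(h)\le Eh(X,Y).\tag{10}$$

With Lemma 1, this gives Stone's inequality $E\int h(X^*,Y^*)\,d\mu\le(1+c_1)Eh(X,Y)$. It follows that

$$\int|EY^*(x)-m(x)|\,\mu(dx)\le E\int|m(X^*(x))-m(x)|\,\mu(dx)\to0,\qquad l\to\infty.\tag{11}$$

Indeed, this is clear for bounded continuous $m$, since $X^*(x)\to x$ wp1 on the support of $\mu$. Stone's inequality extends it to $m\in L_1(\mu)$ by approximation.

**LEMMA 2.** *If* (2) *and* (8) *hold and $Y$ is bounded, then $I_{np}\to0$ wp1.*

*Proof of Lemma 2.* We may assume that $|Y|\le1$ and $p=1$. Condition (2) says that $\sum_{i:\,l_i\le L}w_{ni}\to0$ for every $L$. So $\|Em_n-m\|_1\to0$ by (11).

For fixed $x$, the variables $D_i=Y_i^*(x)-EY_i^*(x)$ are independent, centered and bounded by 2. The symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.4), applied first to finite ranges of $n$, give

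$$E\sup_{n\ge N}\Big|\sum_iw_{ni}D_i\Big|\le2E\sup_{n\ge N}\Big|\sum_iw_{ni}\tau_iD_i\Big|\le4E\sup_{n\ge N}\Big|\sum_iw_{ni}\tau_i\Big|.$$

The right side tends to zero as $N\to\infty$, by (8). Thus $m_n(x)-Em_n(x)\to0$ wp1 for each $x$. As in Devroye and Wise, Fubini's theorem and bounded convergence finish the proof. Q.E.D.

Next is a variant of the truncation argument in Györfi et al. (2002, Chapter 23). It uses only that $m_n$ is a positive linear function of the responses.

**LEMMA 3.** *Suppose that $I_{np}\to0$ wp1 for all bounded $Y$, and that $\sup_n\|m_n\|_p<\infty$ wp1 whenever $Y\ge0$ and $EY^p\le1$. Then* (A) *holds.*

*Proof of Lemma 3.* Let $E|Y|^p<\infty$. Choose a nondecreasing function $h\ge1$, tending to infinity, such that $\tilde Y=|Y|h(|Y|)$ still has a finite $p$th moment. Let $\tilde m_n$ and $\tilde m$ correspond to $\tilde Y$. Split $Y$ according to whether $|Y|\le L$. Since $|Y|I_{\{|Y|>L\}}\le\tilde Y/h(L)$,

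$$\limsup_n\|m_n-m\|_p\le\Big(\sup_n\|\tilde m_n\|_p+\|\tilde m\|_p\Big)\Big/h(L)\quad\text{wp1}.$$

Let $L\to\infty$ through the integers. Q.E.D.

**LEMMA 4.** *Let $Y\ge0$ and $EY^p\le1$. There is a variable $\xi\ge0$ with $E\xi^p<\infty$, whose law does not depend on $l$, with the following property. For a block of any length $l$ one can write $Y^*=r+s$ with $r,s\ge0$, and find a function $H$ of the block, so that*

(a) *$\|r\|_p$ is stochastically smaller than $\xi$;*

(b) *$s\le H$ and $\int s\,d\mu\le H/l$;*

(c) *$H$ is stochastically smaller than the maximum of $l$ independent copies of $\xi$.*

*Proof of Lemma 4.* Let $J=\{j\le l:Y_j^p>2l\}$, and define

$$s=\sum_{j\in J}Y_jI_{A_j},\qquad r=Y^*-s,\qquad H=\sum_{j\in J}Y_j(1+l\rho_j).$$

Then (b) is immediate.

Put $W_j=Y_j^pI_{\{j\notin J\}}$ and $Z=\sum_jW_j\rho_j$, and let $\eta$ be the variable in (10) for $h(x,y)=|y|^p$. Then $\|r\|_p^p\le\eta+Z$. Lemma 1 and the conditional Cauchy–Schwarz inequality give

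$$EZ^2\le c_2\big(EW_1^2/l+(EW_1)^2\big)\le3c_2 .$$

Therefore

$$P\{\|r\|_p>t\}\le\psi_1(t):=P\{\eta>t^p/2\}+12c_2t^{-2p}.$$

If $H>t$, then $Y_j\zeta_j>t$ for some $j$, where $\zeta_j=(1+l\rho_j)(1+\#(J\setminus\{j\}))$. The count $\#(J\setminus\{j\})$ is binomial with mean at most $1/2$, and is independent of $(X_j,Y_j)$. By Lemma 1 and Cauchy–Schwarz, $E\{\zeta_j^{2p}\mid X_j,Y_j\}\le c$ for a constant $c=c(p,\gamma)$. Also $P\{J\ne\emptyset\}\le1/2$. The conditional Markov inequality now gives

$$P\{H>t\}\le\min(1/2,\ l\psi_2(t)),\qquad\psi_2(t):=E\min\big(1,c(Y/t)^{2p}\big).$$

Define $\xi$ by $P\{\xi>t\}=q(t):=\min(1,\psi_1(t)+2\psi_2(t))$. It has a finite $p$th moment, because $E\eta\le1$ and $\int_0^\infty pt^{p-1}\psi_2(t)\,dt=2\sqrt c\,EY^p$. Property (a) is clear. For (c), we need only consider $t$ with $q(t)<1$, and then

$$1-(1-q(t))^l\ge\tfrac12\min(1,lq(t))\ge\min(1/2,\ l\psi_2(t)).$$

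Q.E.D.

We show that (C) implies (A). Condition (6), for Bernoulli variables, gives (8). By Lemmas 2 and 3, it remains to bound $\|m_n\|_p$ when $Y\ge0$ and $EY^p\le1$. Apply Lemma 4 to each block.

The functions $s_i$ are handled by a Hardy–Littlewood rearrangement argument. Let $h\ge0$ have norm at most 1 in the dual of $L_p(\mu)$, and let $h^\downarrow$ be the nonincreasing function on $(0,1)$ with the same distribution. Take $\theta=h^\downarrow(1/l_i)$, or $\theta=0$ if $l_i=1$. By Lemma 4(b),

$$\int hs_i\,d\mu\le H_i\int(h-\theta)_+\,d\mu+\theta H_i/l_i=H_i\int_0^{1/l_i}h^\downarrow(u)\,du .$$

Multiply by $w_{ni}$, sum, apply Hölder's inequality, and take the supremum over $h$. Together with Minkowski's inequality, this yields

$$\sup_n\|m_n\|_p\le\sup_n\sum_iw_{ni}\|r_i\|_p+\sup_n\Big|\sum_iw_{ni}H_iI_{(0,1/l_i]}\Big|_p .$$

Each term on the right is a nondecreasing function of a sequence of independent variables. So the first is finite wp1 by Lemma 4(a) and (6), and the second by Lemma 4(c) and (7). This proves (A).

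Obviously (A) implies (B). Assume now (B). Case (a) is exactly (6). In case (b), take $g=I_{(0,1/2]}$. For $x>1/2$ we have $m(x)=0$ and $Em_n(x)\ge\sum_iw_{ni}2^{-l_i}$. Since $EI_{np}\to0$ by bounded convergence, this sum tends to zero, and (2) follows.

To prove (7), choose $g$ so that $\xi_{ij}=g(X_{ij})$ has the prescribed law. Let $T_i=\min_jX_{ij}$ and $T=(T_1,T_2,\dots)$. The function in (7) is

$$\phi_n=\sum_iw_{ni}g(T_i)I_{(0,1/l_i]}.$$

Let $\delta_i$ indicate that all points of block $i$ other than the smallest exceed $1/(2l_i)$. Given $T$, those points are independent and uniform on $(T_i,1)$, so $E\{\delta_i\mid T\}\ge1/2$. If $\delta_i=1$, then $Y_i^*=g(T_i)$ on $(0,1/(4l_i)]$. Hence

$$\|m_n\|_p\ge4^{-1/p}|\phi_n'|_p,\qquad\phi_n'=\sum_iw_{ni}\delta_ig(T_i)I_{(0,1/l_i]}.$$

We have $|\phi'_n|_p\le|\phi_n|_p$, and $E\{|\phi_n'|_p\mid T\}\ge|\phi_n|_p/2$ by Jensen's inequality. Consequently

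$$P\{|\phi_n'|_p\ge|\phi_n|_p/4\mid T\}\ge1/3 .$$

On the event $\sup_n|\phi_n|_p=\infty$, which is determined by $T$, it follows that $P\{\sup_n\|m_n\|_p\ge L\mid T\}\ge1/3$ for every $L$. But $\sup_n\|m_n\|_p<\infty$ wp1 by (B). So that event is null, which is (7). Q.E.D.

## 3. Necessary and Sufficient Conditions on the Weights

Call the weights *regular* for the exponent $p$ if

(R1) they are recursive, or

(R2) $p>1$ and $\max_iw_{ni}=O(n^{-\delta})$ for some $\delta>0$.

No monotonicity is required of the weights or of the block lengths.

**THEOREM 2.** *Let $p\ge1$. For any weights,* (2)–(5) *are necessary for the strong universal consistency of* (1) *in $L_p$. For regular weights they are also sufficient.*

*Remarks.* (i) The left sides of (4) and (5) are at most $t\sum_ib_i^p$. Hence the recursive weights $v_i=i^a$, $a\ge-1$, are strongly universally consistent for every $p>1$ and every $l_n\to\infty$. The case $a=0$, $p=2$ is the known result quoted in Section 1.

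(ii) If $l_i$ is nondecreasing and $b_i=O(i^{-1/p})$, then (4) and (5) hold. Indeed, if $n$ is the largest index counted in (5), the sum is at most $nl_n=O(t)$. For example, let $l_i\uparrow\infty$ and $0<a<1$. Take either $v_i=\exp(i^{1-a})$ or equal weights on the last $\lceil n^a\rceil$ blocks. In both cases $b_i$ is of exact order $i^{-a}$, and (A) holds if and only if $ap\ge1$.

(iii) *For $p=1$, equal weights and $l_n\to\infty$ do not suffice.* Let $n_k=2^{2^k}$ and $l_i=\lfloor n_{k+1}^2/i\rfloor$ for $n_k<i\le n_{k+1}$, so that $i\le l_i\le i^3$. At $t=n_{k+1}^2$, the sum in (5) is at least $(t/2)\sum_{n_k<i\le n_k^2}1/i$, so (5) fails. Yet this choice meets the requirements on weights and blocks in both Theorem 1 and Theorem 3 of Devroye and Wise. For $p>1$, the same blocks with $v_i=\exp(i^{1-1/p})$ likewise satisfy (2)–(4) and violate (5).

(iv) Sufficiency needs some regularity. Let $l_i=i$. For $k=1,2,\dots$, let the rows of the array run through the uniform distributions on all $2^{k-1}$-element subsets of $\{2^k+1,\dots,2^{k+1}\}$, delayed as needed to keep the array triangular. Then $b_i\le4/i$ and (2)–(5) hold. But (8) fails, since at least half of any collection of signs agree. For arrays that are not regular, we have no criterion more explicit than (C).

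*Proof of Theorem 2.* The first lemma is the counting argument of Jamison, Orey and Pruitt (1965).

**LEMMA 5.** *Let $t_k\in[1,\infty]$ and $N(t)=\#\{k:t_k\le t\}$.*

(a) *If $N(t)\le Ct$ for all $t>0$, then $\sum_k\min(1,y^2/t_k^2)\le2Cy$ for all $y\ge0$.*

(b) *If there is no such $C$, there are i.i.d. integrable $\eta_k\ge0$ with $\sup_k\eta_k/t_k=\infty$ wp1.*

*Proof of Lemma 5.* For $y>0$, the sum in (a) equals $\int_y^\infty2y^2t^{-3}N(t)\,dt$. For (b), choose $1\le u_1<u_2<\cdots$ with $N(u_\nu)\ge4^\nu u_\nu$. Let $\eta_1=\nu u_\nu$ with probability $2^{-\nu}/u_\nu$, $\nu\ge1$, and $\eta_1=0$ otherwise. Then $E\eta_1<\infty$, while $\sum_kP\{\eta_k\ge Lt_k\}\ge2^\nu$ for all $\nu\ge L$. Apply the Borel–Cantelli lemma. Q.E.D.

For (4), we use this lemma with the numbers $b_i^{-p}$. For (5), we use it with the numbers

$$t_i=l_ib_i^{-p},$$

each repeated $l_i$ times.

Suppose that (A), and hence (C), holds. Then (2) holds. Taking second moments in (8) gives $\sum_iw_{ni}^2\to0$, hence (3). Keeping a single term in (6) and in (7), we find that wp1

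$$\sup_ib_i^p\xi_{i1}^p<\infty,\qquad\sup_i\max_{j\le l_i}\xi_{ij}^p/t_i<\infty .$$

Lemma 5(b) now gives (4) and (5).

For sufficiency we use a consequence of Freedman (1975, Theorem 1.6). Suppose that a martingale $S_k$ starts at 0, has increments bounded in absolute value by $\varepsilon$, and has total conditional variance at most the constant $\sigma^2$. Then

$$P\{\max_k|S_k|\ge K\varepsilon\}\le2(e\sigma^2/\varepsilon^2)^K,\qquad K\ge1.\tag{12}$$

**LEMMA 6.** *Let the weights be regular and satisfy* (3). *Let $R_i\ge0$ be independent, with*

$$\sup_iER_i^p<\infty,\qquad\sum_iq_i<\infty,\quad\text{where }q_i=E\min\big(1,(b_iR_i)^{2p}\big).$$

*There is a constant $K$ such that, for every $\varepsilon\in(0,1]$ and $R_i'=R_iI_{\{b_iR_i\le\varepsilon\}}$,*

$$\limsup_n\Big|\sum_iw_{ni}(R_i-ER_i')\Big|\le4K\varepsilon\quad\text{wp1}.$$

*In particular, $\sup_n\sum_iw_{ni}R_i<\infty$ wp1.*

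*Proof of Lemma 6.* Since $P\{R_i\ne R_i'\}\le\varepsilon^{-2p}q_i$, the Borel–Cantelli lemma and (3) allow us to replace $R_i$ by $R_i'$. Put $p_0=\min(p,2)$.

Under (R2), we have $w_{ni}R_i'\le\varepsilon\le1$. The variance of the $n$th sum is thus at most $\sum_iw_{ni}^{p_0}ER_i^{p_0}=O(n^{-\delta(p_0-1)})$. For large $K$, the bound (12) is summable in $n$.

Under (R1), take $v_1=1$ and note that $V_n\to\infty$ by (3). Let $G_k=\{i:2^{k-1}<V_i\le2^k\}$, so that $\sum_{i\in G_k}b_i\le2$. Put $u_i=b_iR_i'$ and $\sigma_k^2=\sum_{i\in G_k}Eu_i^2$. We claim that $\sum_k\sigma_k^{2K}<\infty$ for some $K=K(p)$.

If $p=1$, then $Eu_i^2\le q_i$, and $K=1$ will do. If $p>1$, then both $Eu_i^2\le Cb_i^{p_0}$ and $Eu_i^2\le q_i^{1/p}$. A geometric mean of these bounds gives

$$Eu_i^2\le C'b_iq_i^\theta,\qquad\theta=(1-1/p_0)/p>0.$$

So $\sigma_k^2\le2C'\max_{i\in G_k}q_i^\theta$, and $K=1/\theta$ will do.

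For $i\in G_k$ we have $2^{-k}v_iR_i'\le u_i\le\varepsilon$. By (12), wp1, for all large $k$, every partial sum of $v_i(R_i'-ER_i')$ within $G_k$ is at most $K\varepsilon2^k$ in absolute value. For $n\in G_k$, the sum over $i\le n$ is therefore at most $O(1)+K\varepsilon2^{k+1}$ in absolute value. Divide by $V_n>2^{k-1}$. Q.E.D.

Assume now (2)–(5) and regularity. We verify (C).

First take $R_i=\xi_{i1}$. By (4) and Lemma 5(a), $\sum_iq_i<\infty$. Also $b_i\to0$ by (4), so $ER_i'\to E\xi_{11}$. Lemma 6, with (3) and $\varepsilon\downarrow0$, gives (6).

Next take $R_i=l_i^{-1/p}\max_{j\le l_i}\xi_{ij}$. Then $ER_i^p\le E\xi_{11}^p$ and

$$q_i\le l_iE\min(1,\xi_{11}^{2p}/t_i^2),$$

which is summable by (5) and Lemma 5(a). By Minkowski's inequality, the norm in (7) is at most $\sum_iw_{ni}R_i$. So (7) follows from Lemma 6. Q.E.D.

## 4. Strong Convergence When Ties Are Averaged

Devroye and Wise also propose replacing $Y_i^*(x)$ by the mean $\bar Y_i^*(x)$ of the responses of all points of block $i$ at minimal distance from $x$. Call the resulting estimate $\bar m_n$. Their theorem on mean convergence is the same for the two rules. The conditions for strong convergence differ.

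**THEOREM 3.** *Let $p\ge1$ and let the weights be regular. Then $\bar m_n$ is strongly universally consistent in $L_p$ if and only if* (2), (3) *and* (5) *hold.*

*Remarks.* (i) If $l_i=2^i$, then (5) is automatic. With these blocks, all recursive weights satisfying (3) make $\bar m_n$ strongly universally consistent for every $p$, whereas $m_n$ still requires (4).

(ii) If ties have probability zero, for instance if $X$ has a density, the two estimates agree $\mu$-almost everywhere wp1. The proof of necessity uses only such distributions. So, for regular weights, (2), (3) and (5) also characterize the strong consistency of (1) over all tie-free distributions with $E|Y|^p<\infty$.

*Proof of Theorem 3.* Case (b) of Theorem 1 is tie-free, so it yields (2), (7), and hence (5), as before. For (3), let $X$ be uniform on $(0,1)$ and let $Y$ be an independent sign. Then $\sum_iw_{ni}^2=EI_{n2}\to0$ by bounded convergence.

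For sufficiency we need a variance bound within one block. It combines Stone's cones with the Efron–Stein inequality, as do Devroye, Györfi, Lugosi and Walk (2018), and it allows arbitrary ties and atoms. Let $(X_j,W_j)$, $j\le l$, be i.i.d. Let $C_j(x)$ be the uniform probability weights on the points nearest to $x$, and put $f=\sum_jC_jW_j$.

**LEMMA 7.** *Let $\beta=3\gamma+3$, and let the real functional $\Phi$ satisfy $|\Phi(g)-\Phi(h)|\le\|g-h\|_1$. Then*

$$E\|f\|_1\le\beta E|W_1|,\qquad\operatorname{Var}\Phi(f)\le8\beta^2EW_1^2/l .$$

*Proof of Lemma 7.* Add two independent observations, numbered $l+1$ and $l+2$. For each index $a$, rank the other indices by distance from $X_a$, putting ties in uniformly random order. Let $\kappa(a,k)$ be the probability, given the observations, that $k$ is among the first three. Then

$$\sum_{k\ne a}\kappa(a,k)\le3,\qquad\sum_{a\ne k}\kappa(a,k)\le\beta.\tag{13}$$

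The first bound is clear. For the second, list the points in a cone at $X_k$ by increasing distance from $X_k$. By (9), $\kappa(a,k)=0$ from the fourth point on. Moreover, if exactly $\nu$ indices $a\ne k$ have $X_a=X_k$, then each of them has $\kappa(a,k)\le3/\nu$.

Let $f'=\sum_{j=2}^lC_j'W_j$ be formed without observation 1, with $f'=0$ if $l=1$. Then $f-f'=C_1(W_1-f')$. Restoring two indices changes a rank by at most two, so

$$C_1(X_a)\le\kappa(a,1),\qquad C_j'(X_a)\le\kappa(a,j),\qquad a=l+1,\ l+2.$$

By exchangeability and (13),

$$E\|f\|_1\le lE\{|W_1|\kappa(l+1,1)\}\le\beta E|W_1|.$$

The Efron–Stein inequality states that $\operatorname{Var}F\le\sum_kE(F-F_k)^2$ when $F$ is a function of independent variables and $F_k$ does not involve the $k$th one (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). With Cauchy–Schwarz and Jensen's inequality, it gives

$$\begin{aligned}\operatorname{Var}\Phi(f)&\le lE\|f-f'\|_1^2\le lE\Big\{\int C_1\,d\mu\int C_1(W_1-f')^2\,d\mu\Big\}\\&\le2lE\{W_1^2\,\kappa(l+1,1)\kappa(l+2,1)\}\\&\quad+2l(l-1)E\{W_2^2\,\kappa(l+1,2)\kappa(l+1,1)\kappa(l+2,1)\}.\end{aligned}$$

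In the first term, average over the $(l+1)l$ ordered pairs $(a,b)$ that can replace $(l+1,l+2)$. By (13), $\sum\kappa(a,1)\kappa(b,1)\le\beta^2$. In the second term, present only if $l\ge2$, average over the $(l+1)l(l-1)$ ordered triples $(a,k,b)$ that can replace $(l+1,1,l+2)$. By (13), $\sum\kappa(a,2)\kappa(a,k)\kappa(b,k)\le3\beta^2$. The total is at most $8\beta^2EW_1^2/(l+1)$. Q.E.D.

Assume (2), (3) and (5). We check the two hypotheses of Lemma 3 for $\bar m_n$.

First let $Y\ge0$ and $EY^p\le1$. Put

$$Z_i=\int\sum_jC_{ij}Y_{ij}^p\,d\mu,\qquad R_i=(Z_i-\beta)_+^{1/p}.$$

Then $ER_i^p\le\beta$, and the inequalities of Jensen and Minkowski give $\|\bar m_n\|_p\le\beta^{1/p}+\sum_iw_{ni}R_i$. Let $Z_i'$ be formed like $Z_i$ from the variables $Y_{ij}^pI_{\{Y_{ij}^p\le t_i\}}$. Since $EZ_i'\le\beta$, Lemma 7 gives, when $b_i>0$,

$$q_i\le l_iP\{Y^p>t_i\}+b_i^{2p}\operatorname{Var}Z_i'\le8\beta^2l_iE\min(1,Y^{2p}/t_i^2).$$

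When $b_i=0$, we have $q_i=0$. So $\sum_iq_i<\infty$ by (5) and Lemma 5(a), and Lemma 6 shows that $\sup_n\|\bar m_n\|_p<\infty$ wp1.

Now let $|Y|\le1$. It suffices to show that $F_n=\|\bar m_n-m\|_1\to0$ wp1. The variable $\bar Y_i^*(x)$ is the average of $Y_i^*(x)$ over all orderings of the block, so the two have the same mean. By (2), (3) and (11),

$$EF_n\le\Big(\sum_iw_{ni}^2\Big)^{1/2}+\|Em_n-m\|_1\to0 .$$

Consider the martingale obtained from $F_n-EF_n$ by revealing one block at a time. With the earlier blocks fixed, its $i$th term is a function of $\bar Y_i^*\in L_1(\mu)$ with Lipschitz constant $w_{ni}$. Its $i$th increment is therefore bounded by $2w_{ni}$ and, by Lemma 7, has conditional variance at most $8\beta^2w_{ni}^2/l_i$. By (3) and (12), for each $\varepsilon>0$ and all large $n$,

$$P\{|F_n-EF_n|\ge K\varepsilon\}\le C(K,\varepsilon)\Big(\sum_iw_{ni}^2/l_i\Big)^K.\tag{14}$$

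Under (R2), this is summable for a fixed $K>\max(1,1/\delta)$, so $F_n\to0$ wp1.

Under (R1), take $K=2p$ and fix $\lambda>1$. Let $n_1=1$, and let $n_{k+1}$ be the first $n$ with $V_n\ge\lambda V_{n_k}$. For each $i$, $\sum_{k:\,n_k\ge i}w_{n_ki}\le\lambda/(\lambda-1)$. By Jensen's inequality,

$$\sum_k\Big(\sum_iw_{n_ki}^2/l_i\Big)^{2p}\le\sum_k\sum_iw_{n_ki}(b_i/l_i)^{2p}\le\frac\lambda{\lambda-1}\sum_i\frac{l_i}{t_i^2}.$$

The last sum is finite by Lemma 5(a) with $y=1$. Thus (14) gives $F_{n_k}\to0$ wp1. For $n_k\le n<n_{k+1}$,

$$|\bar m_n-\bar m_{n_k}|\le2(1-V_{n_k}/V_n)\le2(1-1/\lambda).$$

Letting $\lambda\downarrow1$ along a sequence, we obtain $F_n\to0$ wp1. Lemma 3 completes the proof. Q.E.D.

## References

[1] Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities.* Oxford Univ. Press, Oxford.

[2] Chen, X., Zhu, L.-X., and Fang, K.-T. (1996). Almost sure convergence of weighted sums. *Statist. Sinica* **6** 499–507.

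[3] Cohen, G., and Lin, M. (2009). Almost sure convergence of weighted sums of independent random variables. In *Ergodic Theory*, Contemp. Math. **485**. Amer. Math. Soc., Providence, R.I.

[4] Devroye, L., Györfi, L., Krzyżak, A., and Lugosi, G. (1994). On the strong universal consistency of nearest neighbor regression function estimates. *Ann. Statist.* **22** 1371–1385.

[5] Devroye, L., Györfi, L., Lugosi, G., and Walk, H. (2017). On the measure of Voronoi cells. *J. Appl. Probab.* **54** 394–408.

[6] Devroye, L., Györfi, L., Lugosi, G., and Walk, H. (2018). A nearest neighbor estimate of the residual variance. *Electron. J. Statist.* **12** 1752–1778.

[7] Devroye, L., and Wise, G. L. (1980). Consistency of a recursive nearest neighbor regression function estimate. *J. Multivariate Anal.* **10** 539–550.

[8] Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

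[9] Györfi, L. (1981). Recent results on nonparametric regression estimate and multiple classification. *Problems Control Inform. Theory* **10** 43–52.

[10] Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

[11] Györfi, L., Pestov, V. G., Walk, H., and Weiss, R. (2026). On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

[12] Hill, J. D. (1951). The Borel property of summability methods. *Pacific J. Math.* **1** 399–409.

[13] Jamison, B., Orey, S., and Pruitt, W. (1965). Convergence of weighted averages of independent random variables. *Z. Wahrsch. Verw. Gebiete* **4** 40–44.

[14] Ledoux, M., and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

[15] Ryu, J. J., and Kim, Y.-H. (2022). One-nearest-neighbor search is all you need for minimax optimal regression and classification. arXiv:2202.02464.

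[16] Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–645.
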